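\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{tikz}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}

\newtheorem{dfn}{Definition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{theo}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{prob}[dfn]{Problem}

\title{Vertexnim with two missing loops or one one-way edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In {\sc Vertexnim}, two players take turns decreasing the weight of the current vertex of a graph and moving to a neighbor, emptied vertices being bypassed. Duch\^ene and Renault find the winner in polynomial time on undirected graphs, and on strongly connected digraphs with a loop on every vertex. We study how many exceptions these two hypotheses tolerate. The game remains polynomial when one loop is missing, and it is PSPACE-complete when two loops are missing and the weights are at most $2$. For undirected graphs, a single exception is too many: there is a fixed graph, exactly one edge of which is one-way, on which the game with binary weights is EXPTIME-complete. When the graph is part of the input, one one-way edge makes the game PSPACE-complete with weights at most $16$. All these results hold in normal and in mis\`ere play. Those on one-way edges also hold for Stockman's {\sc Vertex NimG} in normal play.
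\end{abstract}

\maketitle

\section{Background and definitions}

A position of an impartial game is $\N$ if the player about to move can force a win, and $\PP$ otherwise. In a digraph, we regard a pair of opposite arcs as an undirected {\it edge}, so that undirected graphs are particular digraphs. A vertex is {\it heavy} if its weight is at least $2$. To {\it empty} a vertex is to set its weight to $0$.\\

Stockman \cite{Sto} placed Nim heaps on the vertices of an undirected graph. She solved the resulting game, {\sc Vertex NimG}, in polynomial time for bounded weights. Duch\^ene and Renault \cite{DR} introduced {\sc Vertexnim}, a variant which goes on until every heap is empty. They obtained $O(|V||E|)$ algorithms, for arbitrary weights, in two situations.
\begin{itemize}
\item The digraph is strongly connected and {\it every} vertex has a loop \cite[Theorems 6 and 14]{DR}.
\item {\it Every} edge is undirected \cite[Theorems 10 and 13]{DR}. Here their method also solves {\sc Vertex NimG} \cite[Corollary 12]{DR}.
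\end{itemize}
They ask about the remaining digraphs \cite[Problem 8]{DR}, and their conclusion expresses optimism. Our question is how far one can move away from these two situations before the game becomes hard.\\

The closest published lower bounds concern other rules on undirected graphs. Burke and George \cite{BG} proved that {\sc Vertex NimG} is PSPACE-hard if the players move before they remove. Renault and Schmidt \cite{RS} proved the same for its mis\`ere version. For {\sc Undirected Geography}, PSPACE-hardness appears when one asks for Grundy values \cite{BFT}, or when vertices may be visited several times \cite{FG,TY}. The usual method is to replace each arc of a {\sc Geography} instance by an undirected gadget. For the games studied here, the algorithms of \cite{DR} exclude such gadgets unless $\mathrm{P}=\mathrm{PSPACE}$. We will instead let a single one-way edge control the whole graph.

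\begin{dfn}[\cite{DR,Sto}]
A position $(G,w,u)$ consists of a strongly connected digraph $G=(V,E)$, positive integer weights $w$ on $V$, and a current vertex $u$. A move decreases $w(u)$ to any smaller non-negative integer, and selects an out-neighbor of $u$ as the next current vertex.
\begin{itemize}
\item In {\sc Vertexnim}, an emptied vertex $v$ is deleted, and an arc $(p,s)$ is created for each pair of arcs $(p,v)$, $(v,s)$ with $p,s\neq v$; it is a loop if $p=s$. Emptying the last vertex wins in normal play and loses in mis\`ere play.
\item In {\sc Vertex NimG}, the digraph never changes, and a player whose turn starts on an empty vertex loses.
\end{itemize}
\end{dfn}

All our statements on {\sc Vertexnim} cover both normal and mis\`ere play. By {\it the three games} we mean these two games together with {\sc Vertex NimG}. At any time in {\sc Vertexnim}, two remaining vertices are joined by an arc $(x,y)$ if and only if the initial digraph has a walk of positive length from $x$ to $y$ whose inner vertices have all been emptied.

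\begin{dfn}
A digraph is {\em almost undirected} if it is strongly connected and is obtained from a simple loopless undirected graph by orienting exactly one edge.
\end{dfn}

Our PSPACE-hardness proofs start from the problem of deciding a formula
\begin{equation}\label{qbf}
\exists x_1\,\forall x_2\cdots\exists x_n\ \varphi ,
\end{equation}
where $n$ is odd and $\varphi$ is a conjunction of non-empty clauses. This problem is PSPACE-complete \cite{SM}. As in Schaefer's proof for {\sc Geography} \cite{Sch}, the players will choose the truth values by walking through successive layers.\\

In Section 2, we extend the algorithm for looped digraphs to the case of one missing loop, and we prove that two missing loops make {\sc Vertexnim} PSPACE-hard. In Section 3, we show that an almost undirected graph can simulate a referee who compares weights. It follows that the three games are PSPACE-complete on such graphs with weights at most $16$. Section 4 contains our main result: with binary weights, the three games are EXPTIME-complete on one fixed almost undirected graph. In particular, without any complexity assumption, the $\PP$ positions asked for in \cite[Problem 8]{DR} cannot be recognized in polynomial time.

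\section{Directed graphs with almost all loops}

Loops matter because of the following observation, taken from \cite{DR}.

\begin{lem}\label{loop}
In {\sc Vertexnim}, a position whose current vertex is heavy and has a loop is $\N$.
\end{lem}

\begin{proof}
Suppose that no move emptying the current vertex wins. The player then leaves weight $1$ on it and follows the loop. His opponent has only those losing moves.
\end{proof}

A loop on a vertex of weight $1$ can never be followed, so only heavy vertices count in the next statement.

\begin{theo}\label{oneloop}
Let $(G,w,u)$ be a position of {\sc Vertexnim} in which at most one heavy vertex has no loop. Its outcome can be computed in time $O(|V||E|)$.
\end{theo}

We use a labeling which extends that of \cite[Definition 7]{DR}. Let $h$ be the heavy vertex without a loop, if there is one.

\begin{dfn}
At step $0$, label $\N$ all the heavy vertices with a loop. At each later step, apply rule {\rm(a)} if possible.
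\begin{itemize}
\item[(a)] Choose an unlabeled vertex with an arc to a vertex labeled $\PP$, and label it $\N$.
\end{itemize}
Otherwise, consider the subgraph induced by the unlabeled vertices, and let $S$ be one of its strongly connected components with no outgoing arc in this subgraph.
\begin{itemize}
\item[(b)] If $h\notin S$, label all of $S$ with $\PP$ if $|S|$ is odd, and with $\N$ if $|S|$ is even.
\item[(c)] If $S=\{h\}$, label $h$ with $\PP$.
\item[(d)] If $h\in S$ and $|S|\geq 2$, label $h$ with $\N$ and leave the rest of $S$ unlabeled.
\end{itemize}
\end{dfn}

\begin{proof}[Proof of Theorem \ref{oneloop}]
If no vertex is heavy, the game lasts exactly $|V|$ moves. We may thus assume that some vertex is heavy, and that $|V|\geq2$. The labeling takes $O(|V|)$ steps, each of cost $O(|E|)$.

Say that a position is {\it $i$-derived} if it comes from $(G,w)$ by decreasing, or emptying, only vertices labeled after step $i$. We prove by induction on $i$ that an $i$-derived position whose current vertex $v$ is labeled at step $i$ has the label of $v$ as its outcome. This includes the initial position.

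Step $0$ is Lemma \ref{loop}. Under rule (a), the player empties $v$ and moves to the vertex labeled $\PP$, which wins by induction.

Under the other rules, each arc of $G$ leaving $S$ ends on a vertex labeled $\N$ before step $i$. Emptying vertices labeled at step $i$ or later preserves this property, and keeps the remaining part of $S$ strongly connected. Hence the first player to move out of $S$ loses, by induction. Moreover a player can stay in $S$ as long as it has another remaining vertex. If $S\neq V$, some arc leaves $S$, so the game does not end inside $S$.
\begin{itemize}
\item Under rule (b), all the weights in $S$ are $1$, so $S\neq V$. The player who empties the last vertex of $S$ must leave $S$. This is the first player exactly when $|S|$ is odd.
\item Under rule (c), $h$ still has no loop, and the first player must leave $S$.
\item Under rule (d), if the rest of $S$ has been emptied, then $h$ has a loop and Lemma \ref{loop} applies. Otherwise the first player leaves $0$ or $1$ on $h$ and moves to another vertex of $S$. All remaining weights in $S$ are then $1$. The player who empties the last vertex of $S$ loses, except in normal play with $S=V$, where he wins. The choice between $0$ and $1$ decides who this player is, so one of the two choices wins. \qedhere
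\end{itemize}
\end{proof}

Unless $\mathrm{P}=\mathrm{PSPACE}$, one cannot go further.

\begin{theo}\label{twoloops}
Deciding the outcome of {\sc Vertexnim} is PSPACE-complete for positions in which two vertices have weight $2$ and no loop, and all the others have weight $1$ and a loop.
\end{theo}

\begin{proof}
A play lasts at most $|V|+2$ moves, so the problem is in PSPACE. Given a formula \eqref{qbf}, create layers
\[
L_0=\{v_0\},\qquad L_i=\{x_i,\bar x_i\}\quad(1\leq i\leq n),\qquad L_{n+1}=\{h_1\},
\]
with all arcs from each layer to the next. Add vertices $h_2,s,\rho,\rho'$, a vertex for each clause $C$, and a vertex $r_\lambda$ for each literal $\lambda$ occurring in $\varphi$. The other arcs are
\begin{itemize}
\item $(\lambda,s)$ for every literal $\lambda$, together with $(s,h_2)$, $(h_2,h_1)$ and $(h_1,\rho)$;
\item $(\rho,C)$, $(C,r_\lambda)$ and $(r_\lambda,\bar\lambda)$ for every clause $C$ and every $\lambda\in C$;
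\item $(\rho,\rho')$, $(\rho',s)$ and $(\rho',v_0)$.
\end{itemize}
Give weight $2$ to $h_1$ and $h_2$. Give weight $1$ and a loop to the other vertices. Every vertex reaches $h_1$ and is reached from it. The game starts on $v_0$.

A player who stands on the only heavy vertex wins, since he chooses the parity of the number of remaining moves. Suppose that a player moves to $s$ before $h_1$ has been visited. His opponent moves to $h_2$. He must then move to $h_1$, which has become the only heavy vertex, so he loses. We may therefore assume that the play goes through the layers. Declare the visited literals true. The first player chooses the existential variables, and the second player the universal ones. As $n$ is odd, it is the first player who plays on $h_1$ and moves to $\rho$.

Now $h_2$ is the only heavy vertex. A player on $s$ must move to $h_2$ and loses, so a player who can move to $s$ wins. In particular the second player avoids $\rho'$ and chooses a clause $C$. The first player answers with some $r_\lambda$, where $\lambda\in C$.
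\begin{itemize}
\item If $\lambda$ is true, then $\bar\lambda$ is still present. The second player must move there, and the first player moves to $s$ and wins.
\item If $\lambda$ is false, the deletion of $\bar\lambda$ has created the arc $(r_\lambda,s)$, and the second player wins.
\end{itemize}
Hence the position is $\N$ if and only if \eqref{qbf} is true.
\end{proof}

\begin{prob}
Is {\sc Vertexnim} in PSPACE when exactly two loops are missing and the weights are arbitrary binary integers?
\end{prob}

\section{Undirected graphs with one one-way edge}

We will show that one one-way edge lets a player stop the game and have the weights inspected. Illegal play can then be punished by a Boolean condition, an idea which goes back to the formula games of Stockmeyer and Chandra \cite{SC}.

\begin{dfn}
{\sc Refereed Nim}. Let $H$ be a simple loopless undirected graph with vertex set $X$ and at least one edge. A {\em comparison} is a statement $[p\leq q]$ or $[p>q]$ about the weights of an ordered pair of adjacent vertices. Each $x\in X$ is given a family of sets of comparisons, called the {\em alibis} of $x$. An alibi {\em holds} if all its comparisons are true.

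A position $(z,y)$ consists of non-negative integer weights $z$ on $X$ and a current vertex $y$. The player to move loses if $z(y)=0$. Otherwise he decreases $z(y)$, and then either moves to a neighbor of $y$ or {\em objects}. An objection ends the game. Its author loses if some alibi of $y$ holds for the new weights, and wins if none does.
\end{dfn}

\begin{theo}\label{referee}
From $H$ and its alibis, one can build in polynomial time an almost undirected graph $G$ containing $H$, with the following property. From any position $(z,y)$ of {\sc Refereed Nim}, one can compute in polynomial time weights $w$ between $3$ and $14+\max z$ such that, in each of the three games, $(G,w,y)$ has the same outcome as $(z,y)$.
\end{theo}

Three lemmas prepare the proof. The first one allows us to treat the three games together. A {\it blunder} is a move which leaves weight $0$ or $1$ on the vertex played. Say that a vertex $x$ is {\it well surrounded} if each of its out-neighbors is heavy and has an arc to $x$.

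\begin{lem}\label{blunder}
Consider a position with at least three vertices, whose current vertex $u$ is loopless and well surrounded. A blunder from $u$ to $v$ loses in {\sc Vertex NimG}. It also loses in {\sc Vertexnim} if, before the move, $v$ has a loop, or $w(v)\geq3$, or $v$ is well surrounded.
\end{lem}

\begin{proof}
Let Alice make the blunder and let Bob be her opponent. In {\sc Vertex NimG}, Bob removes one unit from $v$ and returns to $u$. If Alice can still move, she empties $u$ and goes to a vertex of positive weight, from which Bob returns to $u$.

In {\sc Vertexnim}, we show that Bob gets to play on a heavy vertex with a loop, so that Lemma \ref{loop} applies. This happens at once if $v$ has a loop or if Alice has emptied $u$. Suppose that she has left $1$ on $u$. If $w(v)\geq3$, Bob removes one unit and returns to $u$. Alice must empty $u$, whose out-neighbors are heavy and all receive a loop. If $v$ is well surrounded, Bob empties $v$ and returns to $u$. Alice must empty $u$ and move to a former out-neighbor of $u$ or $v$, which is heavy and now has a loop.
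\end{proof}

\begin{dfn}
Let $F$ be a connected simple loopless undirected graph with two distinct specified vertices $t$ and $b$. The almost undirected graph $F^+$ is obtained by adding two vertices $f$ and $a$, the edges $tf$ and $fa$, and the arc $(a,b)$. A position on $F^+$ is {\em standard} if all the vertices of $F$ are heavy, $w(f)=5$ and $w(a)=3$.
\end{dfn}

In a standard position all the vertices of $F$ are well surrounded and $w(f)\geq3$. Hence any blunder made on a vertex of $F$ loses. The next two lemmas hold in each of the three games.

\begin{lem}\label{trap}
Consider a standard position with current vertex $u\in V(F)\setminus\{t\}$.
\begin{enumerate}
\item If $w(u)\leq w(x)$ for every neighbor $x$ of $u$, the position is $\PP$.
\item A move to $v$ loses if, after it, $w(u)<w(v)$ and $w(u)\leq w(x)$ for every neighbor $x$ of $u$.
\item Suppose that $w(u)=k$ and that every neighbor has weight at least $k-1$. Then all moves lose, except possibly those which remove one unit and go to a neighbor of weight $k-1$.
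\end{enumerate}
\end{lem}

\begin{proof}
In (1), the second player always removes one unit and returns to $u$. This preserves the hypothesis until the first player blunders. In (2), either the move is a blunder, or the same answer leads to (1). Item (3) follows from (2).
\end{proof}

We now generalize this strategy. What follows is a local form of the strategy used in Case (4) of the proof of \cite[Theorem 10]{DR}.

\begin{dfn}
Let $K$ be an independent set of $F$. A vertex $v$ of $F$ is {\em guarded} by $u\in K$ if $uv$ is an edge and $w(u)<w(v)$. The set $K$ is a {\em cage} if, for every edge $uv$ of $F$ with $u\in K$, either $w(u)\leq w(v)$ or $v$ is guarded by some vertex of $K$.
\end{dfn}

Suppose that the vertices of $F$ are heavy and that $K$ is a cage. One player, the {\it prisoner}, will play on $K$. The other one, the {\it keeper}, answers on a guarded vertex $v$ by removing one unit and moving to a vertex which guards $v$. This leaves $v$ heavy. We use the following fact.

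\begin{itemize}
\item[$(*)$] Suppose that the prisoner decreases some $u\in K$, either directly or after the keeper has answered from $v$ to $u$. Then $K$ is again a cage, guarded vertices are still guarded, and all the neighbors of $u$ in $F$ are guarded.
\end{itemize}
Indeed, $v$ has lost one unit and $u$ at least one, so $u$ still guards $v$. The other vertices outside $K$ keep their weights, while no weight in $K$ increases. Finally, a neighbor of $u$ which was not guarded had at least the former weight of $u$, so $u$ now guards it.

Thus the keeper can answer as long as the prisoner stays in $F$ and makes no blunder. The next lemma deals with the exit through $t$. It is the only place where the one-way edge is used.

\begin{lem}\label{tail}
Consider a standard position with current vertex $t$, in which $w(t)=6$ and the neighbors of $t$ in $F$ have weight at least $6$. Suppose that, when $w(t)$ is replaced by $5$, some set $K$ containing $t$ is a cage.
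\begin{enumerate}
\item If $b$ is guarded in this cage, the position is $\PP$.
\item If $b\in K$, the position is $\N$.
\end{enumerate}
\end{lem}

\begin{proof}
First note that if $a$ has been emptied and $f$ is heavy, then a player on $f$ wins. In {\sc Vertex NimG} he moves to $a$, and in {\sc Vertexnim} the vertex $f$ has a loop. Note also that deleting $a$ changes no arc starting in $F$.

$\bullet$ In case (1), the first player is the prisoner. After his first move, unless it is a blunder, $K$ is a cage in which $b$ and the neighbors of $t$ in $F$ are guarded. The keeper answers in $F$ as above. On $f$, if $a$ is not empty, he removes one unit and moves to $a$. The prisoner must then decrease $a$, and move either to $f$ or to $b$, which is still guarded by $(*)$. So the keeper always has an answer, and $w(f)\geq w(a)+2$ whenever the current vertex is not $a$.

Since the game is finite, the prisoner eventually blunders on a vertex of $F$, or moves to $f$ while $a$ is empty. The second event loses by the first remark. The first one loses by Lemma \ref{blunder}: the vertices of $F$ are well surrounded, and in {\sc Vertexnim} either $w(f)\geq3$ or $f$ has a loop.

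$\bullet$ In case (2), the first player removes one unit from $t$ and moves to $f$. He repeats this whenever his opponent comes back to $t$ without a blunder. Thus $w(t)\geq w(f)\geq2$ at each turn of the opponent. A blunder on $f$ loses by Lemma \ref{blunder}, since $f$ and $t$ are well surrounded and $w(a)=3$. We may therefore assume that the opponent eventually moves to $a$ and leaves $f$ heavy.

The first player then empties $a$ and moves to $b$. In $F$, only $t$ has been decreased, so $K$ is a cage, and he acts as the keeper. His opponent eventually blunders or moves to $f$, and loses as in case (1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{referee}]
Let $M=11+\max z$. We take $G=F^+$, where $F$ is given by the table below. Here $x$ ranges over $X$, $\pi$ over the alibis of $x$, and $\ell$ over all the comparisons $[p\leq q]$ and $[p>q]$. The vertex $h_\ell$ exists only when $\ell$ has the form $[p\leq q]$. Each edge outside $H$ is listed once.

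\begin{center}
\begin{tabular}{c|c|l}
vertex & weight & joined to\\ \hline
$x$ & $z(x)+11$ & its neighbors in $H$, and $r_x$\\
$r_x$ & $11$ & every $c_{x,\pi}$\\
$c_{x,\pi}$ & $10$ & $d_\ell$ for every $\ell\in\pi$\\
$d_\ell$ & $9$ & $e_\ell$\\
$e_\ell$ & $8$ & $t'$ and $s_\ell$\\
$t'$ & $7$ & $t$\\
$t$ & $6$ & \\
$s_\ell$ & $8$ & $m_\ell$ and $g_\ell$\\
$m_\ell$ & $10$ & every $r_x$, and every vertex of $X\setminus\{p,q\}$\\
$h_\ell$ & $M+1$ & $p$ and $s_\ell$\\
$g_\ell$ & $M+2$ & $h_\ell$ if $\ell=[p\leq q]$, and $p$ if $\ell=[p>q]$\\
$b$ & $M+3$ & every $g_\ell$
\end{tabular}
\end{center}

The graph $F$ is connected and does not depend on $z$. We set $w(f)=5$ and $w(a)=3$. Figure \ref{fig} shows the idea. An objection is a descent from $r_y$ to $t$, which selects a comparison $\ell$ by decreasing $e_\ell$. After this, $m_\ell$ hides all the vertices of $X$ except $p$ and $q$, so that these two can be compared from $b$.

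\begin{figure}[!ht]
\centering
\begin{tikzpicture}[x=1.3cm,y=1.15cm,
v/.style={circle,draw,inner sep=0pt,minimum size=7.5mm,font=\small}]
\node[v,label=above:{\scriptsize$\geq11$}] (y) at (0,2) {$y$};
\node[v,label=above:{\scriptsize$11$}] (r) at (1,2) {$r_y$};
\node[v,label=above:{\scriptsize$10$}] (c) at (2,2) {$c_{y,\pi}$};
\node[v,label=above:{\scriptsize$9$}] (d) at (3,2) {$d_\ell$};
\node[v,label=above:{\scriptsize$8$}] (e) at (4,2) {$e_\ell$};
\node[v,label=above:{\scriptsize$7$}] (tt) at (5,2) {$t'$};
\node[v,label=above:{\scriptsize$6$}] (t) at (6,2) {$t$};
\node[v,label=above:{\scriptsize$5$}] (f) at (7,2) {$f$};
\node[v,label=above:{\scriptsize$3$}] (a) at (8,2) {$a$};
\node[v,label=below:{\scriptsize$10$}] (m) at (1,1) {$m_\ell$};
\node[v,label=right:{\scriptsize$8$}] (s) at (4,1) {$s_\ell$};
\node[v] (q) at (2,0) {$q$};
\node[v] (p) at (3,0) {$p$};
\node[v,label=below:{\scriptsize$M+2$}] (g) at (4,0) {$g_\ell$};
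\node[v,label=below:{\scriptsize$M+3$}] (b) at (8,0) {$b$};
\draw (y)--(r)--(c)--(d)--(e)--(tt)--(t)--(f)--(a);
\draw (y)--(m)--(r) (m)--(s)--(e) (s)--(g) (q)--(p)--(g)--(b);
\draw[->,very thick] (a)--(b);
\end{tikzpicture}
\caption{Part of $F^+$, for $\ell=[p>q]\in\pi$ and $y\notin\{p,q\}$}
\label{fig}
\end{figure}

Call a position {\it proper} if the current vertex is in $X$, the weights on $X$ lie between $11$ and $M$, and the other weights have their initial values. Subtracting $11$ on $X$ turns it into a position of {\sc Refereed Nim}. Let Alice play from a proper position with current vertex $y$, against Bob. There are four kinds of moves.

$\bullet$ {\it Case (1): she moves to some $m_\ell$, $g_\ell$ or $h_\ell$.} Unless she has blundered, Bob removes one unit and moves to $s_\ell$. She loses by Lemma \ref{trap}(1).

$\bullet$ {\it Case (2): she leaves at most $10$ on $y$, and moves to $X$ or to $r_y$.} The neighbors of $y$ have weight at least $10$, and the chosen one has weight at least $11$. She loses by Lemma \ref{trap}(2).

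$\bullet$ {\it Case (3): she leaves at least $11$ on $y$, and moves to $X$.} These moves lead to proper positions. They are exactly the moves of {\sc Refereed Nim} other than objections.

$\bullet$ {\it Case (4): she leaves at least $11$ on $y$, and moves to $r_y$.} We claim that she wins if and only if no alibi of $y$ holds. The theorem follows from this claim by induction on the total weight.

Lemma \ref{trap}(3) applies to each of the next five moves. In addition, a move from $r_y$ to some $m_\ell$ loses as in Case (1). After discarding losing moves, the play is therefore as follows, one unit being removed each time. Bob chooses an alibi $\pi$ of $y$ and moves to $c=c_{y,\pi}$. Alice chooses $\ell\in\pi$ and moves to $d_\ell$. Bob moves to $e_\ell$, Alice to $t'$, and Bob to $t$. A player with nothing to choose from loses. It remains to prove that Alice, who is now on $t$, wins if and only if $\ell$ is false.

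In order to apply Lemma \ref{tail}, replace $w(t)$ by $5$. The weights outside $X$ which differ from the table are then
\[
w(r_y)=10,\quad w(c)=9,\quad w(d_\ell)=8,\quad w(e_\ell)=7,\quad w(t')=6,\quad w(t)=5.
\]
Let $p,q$ be the vertices compared by $\ell$, and let $k$ range over the comparisons other than $\ell$. The set
\[
K_0=\{t,e_\ell,c,m_\ell\}\cup\{s_k : k\neq\ell\}
\]
is independent. The following list of all its neighbors in $F$ shows that it is a cage.
\begin{itemize}
\item $t$ guards $t'$.
\item $e_\ell$ guards $d_\ell$ and $s_\ell$. Its other neighbor is $t'$.
\item $c$ guards $r_y$. Its other neighbors are $d_\ell$ and some vertices $d_k$, of weight $9=w(c)$.
\item $m_\ell$ guards $X\setminus\{p,q\}$ and all $r_x$ with $x\neq y$. Its other neighbors are $r_y$ and $s_\ell$.
\item $s_k$ guards $m_k$, $g_k$ and, if it exists, $h_k$. Its other neighbor is $e_k$, of weight $8=w(s_k)$.
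\end{itemize}

Let $R$ be the induced path $b,g_\ell,p,q$ if $\ell=[p>q]$, and $b,g_\ell,h_\ell,p,q$ if $\ell=[p\leq q]$. No vertex of $R$ belongs to $K_0$ or is adjacent to it. By the above list, every neighbor of $R$ in $V(F)\setminus V(R)$ is guarded by $K_0$. Consequently, the union of $K_0$ with any cage of the path $R$ is a cage of $F$. The weights strictly decrease along $R$ from $b$ to $p$, so the following sets are cages of $R$.
\begin{center}
\begin{tabular}{c|c|c}
 & $\ell$ true & $\ell$ false\\ \hline
$\ell=[p>q]$ & $\{g_\ell,q\}$ & $\{b,p\}$\\
$\ell=[p\leq q]$ & $\{g_\ell,p\}$ & $\{b,h_\ell,q\}$
\end{tabular}
\end{center}
If $\ell$ is true, then $g_\ell$ guards $b$, and Alice loses by Lemma \ref{tail}(1). If $\ell$ is false, then $b$ is in the cage, and she wins by Lemma \ref{tail}(2).
\end{proof}

Duch\^ene and Renault conjectured that {\sc Vertex NimG} on digraphs is at least as hard as {\sc Geography} \cite[Remark 5]{DR}. This already holds with one one-way edge, and within Stockman's setting of bounded weights.

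\begin{cor}\label{bounded}
In each of the three games, deciding the outcome is PSPACE-complete on almost undirected graphs with weights at most $16$.
\end{cor}

\begin{proof}
A play lasts at most $16|V|$ moves, so the problem is in PSPACE. By Theorem \ref{referee}, it suffices to encode \eqref{qbf} in {\sc Refereed Nim} with all weights equal to $2$.

Take layers $L_0=\{v_0\}$, $L_i=\{x_i,\bar x_i\}$ for $1\leq i\leq n$, and $L_{n+1}=\{v_{n+1}\}$. In $H$, consecutive layers are completely joined, and an extra vertex $o$ is adjacent to all the others. As long as $o$ is untouched, $[o\leq v]$ says that $v$ has not been played. The vertex $o$ has no alibi. For $i\leq n$, each vertex of $L_i$ has the single alibi $\{[o\leq v]:v\in L_{i+1}\}$. The vertex $v_{n+1}$ has an alibi $\{[o\leq\lambda]:\lambda\in C\}$ for each clause $C$. The game starts on $v_0$.

Suppose that each move so far has removed one unit and gone to the next layer, and that the current vertex is $y\in L_i$. A player who empties $y$ and moves loses, as his opponent returns to $y$. A player who moves to $o$ or to $L_{i-1}$ loses to an objection. If $i\leq n$, objecting loses too. Hence the players go through the layers, choosing true literals in the order of the quantifiers. The first player then has to object on $v_{n+1}$. He wins if and only if each clause contains a visited literal.
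\end{proof}

\begin{rem}
Equal weights require some care in the labeling of \cite[Definition 11]{DR}. A vertex should enter the set $T$ defined there only if it has a neighbor in $S$ of strictly smaller weight. For instance, on the path with weights $4,4,3,2$, the second and fourth vertices form a cage, so the second vertex is $\PP$. This correction does not affect the running time, and our proofs do not use that labeling.
\end{rem}

\section{A fixed graph}

We now fix the graph, so that the whole input lies in the weights.

\begin{theo}\label{main}
There exist an almost undirected graph $G$, a vertex $u$ and a constant $\varepsilon>0$ such that the following holds in each of the three games.
\begin{itemize}
\item Deciding the outcome of $(G,w,u)$, given $w$ in binary, is EXPTIME-complete.
\item No deterministic Turing machine decides it in time $O(W^\varepsilon)$, where $W$ is the largest weight.
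\end{itemize}
\end{theo}

Games on a fixed number of heaps are known to be able to simulate computations; see Larsson and W\"astlund \cite{LW}. In our case the moves cannot be chosen to suit the simulation, since a player may remove any amount, and the referee only sees comparisons. We go through two intermediate games, both in normal play.

\begin{dfn}
{\sc Order Nim}. A {\em rule} assigns to each $h\in\mathbb{Z}^m$ a set $D(h)\subseteq\{1,\ldots,m\}$ which depends only on the signs of the differences $h_i-h_j$. A move from $h$ chooses $i\in D(h)$ and subtracts $1$ from the heap $h_i$. We write $h^i$ for the result. A position is {\em ample} if all heaps are positive in every position reachable from it, itself included.
\end{dfn}

\begin{lem}\label{order}
For every rule, there exist a graph $H$ with alibis and a vertex $y$ with the following property. From any ample position $h$ of {\sc Order Nim}, one can compute in polynomial time a position $(z,y)$ of {\sc Refereed Nim} with the same outcome and with $\max z\leq 1+\max h$.
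\end{lem}

\begin{proof}
The graph $H$ has a {\it triple} of vertices $\alpha_i,\beta_i,\gamma_i$ for each heap. Any two vertices are adjacent, except that there is no edge $\gamma_i\gamma_j$. We use the name of a vertex for its weight, and call a triple {\it level} if its three weights are equal.

For ample $h$, we define three kinds of {\it regular} positions. In each of them, the vertices of the $i$-th triple have weight $h_i$ for all $i$, unless stated otherwise.
\begin{itemize}
\item $A(h,j)$, for $j\in D(h)$: the current vertex is $\alpha_j$.
\item $B(h,j)$, for $j\in D(h)$: the current vertex is $\beta_j$, and $\alpha_j=h_j-1$.
\item $C(h,j)$, for any $j$: the current vertex is $\gamma_j$, and $\gamma_j=h_j+1$.
\end{itemize}
The {\it pattern} of a weight function is the set of all the comparisons that it makes true. The alibis of a vertex $x$ are the patterns which can be obtained by decreasing $x$ in a regular position with current vertex $x$. They form a finite family, which depends only on the rule. By construction, objecting from a regular position loses.

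A pattern holds only for weight functions having exactly that pattern. Therefore, if an alibi of a vertex $x$ of the $i$-th triple holds, then the following conditions are satisfied, because they depend only on the pattern:
\begin{itemize}
\item[(L)] every triple other than the $i$-th is level;
\item[(A)] if $x=\alpha_i$, then $\beta_i=\gamma_i$ and $i\in D(\beta_1,\ldots,\beta_m)$;
\item[(B)] if $x=\beta_i$, then $\beta_i\leq\alpha_i<\gamma_i$;
\item[(C)] if $x=\gamma_i$, then $\alpha_i=\beta_i$.
\end{itemize}
We claim that every move from a regular position loses, except possibly
\begin{equation}\label{cycle}
C(h,j)\to A(h,i)\to B(h,i)\to C(h^i,i)\qquad(i\in D(h)).
\end{equation}
After any other move, to a vertex $x$, the opponent removes one unit from $x$ and objects. He can do so because all the weights of a regular position are positive. Let us check that one of the conditions fails.

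$\bullet$ {\it From $A(h,j)$.} Now $\alpha_j<h_j$. If $x$ is in another triple, (L) fails. If $x=\gamma_j$, (C) fails. If $x=\beta_j$ and at least two units were removed, then $\beta_j=h_j-1>\alpha_j$ at the time of the objection, and (B) fails.

$\bullet$ {\it From $B(h,j)$.} Now $\beta_j<\gamma_j$. If $x$ is in another triple, (L) fails. If $x=\alpha_j$, (A) fails. If $x=\gamma_j$ and at least two units were removed, (C) fails.

$\bullet$ {\it From $C(h,j)$.} The vertex $x$ is some $\alpha_i$ or $\beta_i$. Suppose that at least two units were removed, so that $\gamma_j<h_j$. Then (L) fails if $i\neq j$, (A) fails if $x=\alpha_j$, and (B) fails if $x=\beta_j$. Suppose that one unit was removed, so that all the triples are level. Then (B) fails if $x=\beta_i$, and (A) fails if $x=\alpha_i$ with $i\notin D(h)$.

This proves the claim. In \eqref{cycle}, one move of {\sc Order Nim} becomes a choice followed by two forced moves. By induction, $C(h,j)$ has the same outcome as $h$. We take $(z,y)=C(h,1)$.
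\end{proof}

\begin{dfn}
A {\em counter game} has finitely many states, integer counters and instructions. An instruction $\tau=(q,T,\omega,q')$ consists of two states $q$ and $q'$, a condition $T$ depending only on which counters are zero, and an operation $\omega$. The operation is $\mathrm{inc}_i$ or $\mathrm{dec}_i$, which adds $1$ or $-1$ to counter $i$, or the idle operation. When the state is $q$ and $T$ holds, the player to move may execute $\tau$: he applies $\omega$ and sets the state to $q'$. A player who can execute no instruction loses.
\end{dfn}

\begin{lem}\label{counter}
For every counter game, there exists a rule with the following property. Suppose that a position has counters of absolute value at most $N$, and that every play from it has at most $N$ moves, where $N\geq1$ is given in binary. Then one can compute in polynomial time an ample position of {\sc Order Nim} with the same outcome and with heaps of size $O(N)$.
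\end{lem}

\begin{proof}
A {\it dial} is a list of $k$ heaps. It is in {\it phase} $j$, where $0\leq j<k$, if its last $k-j$ heaps have a common size, called its {\it height}, and its first $j$ heaps are one unit smaller. To {\it turn} it is to decrease heap $j+1$ by one unit. This increases the phase by $1$ modulo $k$, and $k$ turns decrease the height by $1$. Phases, and equalities between heights, can be read from the relative order of the heaps.

Take a dial of two heaps for each state and each operation, and a dial of three heaps for each instruction. A position with state $q$ is represented by putting the dial of $q$ in phase $1$ and all other dials in phase $0$. Counter $i$ is the height of $\mathrm{dec}_i$ minus the height of $\mathrm{inc}_i$.

We describe the phases by listing the dials which are not in phase $0$, writing $\tau_1$ and $\tau_2$ for the phases of an instruction $\tau$. The instruction $\tau=(q,T,\omega,q')$ is executed by seven turns:
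\[
\{q\}\to\{q,\tau_1\}\to\{\tau_1\}\to\{\tau_1,\omega\}\to\{\tau_2,\omega\}\to\{\tau_2\}\to\{\tau_2,q'\}\to\{q'\}.
\]
From $\{q\}$, the rule allows the first turn of each instruction which starts in $q$ and whose condition holds. From each of the six intermediate lists, it allows only the next turn. This is well defined, since these lists differ from one another and from those of other instructions. It depends only on the relative order of the heaps. For all other relative orders, no move is allowed.

The seven turns decrease the height of $\omega$ by $1$ and leave the other operation dials unchanged, so they update the counters correctly. As seven is odd, the players alternate in choosing instructions, and the outcome is preserved. A play has at most $7N$ turns. Give height $10N$ to every dial, and then add the value of counter $i$ to the height of $\mathrm{dec}_i$. All heaps exceed $7N$, so the position is ample.
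\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
On any digraph, a position reached during the play is determined by the weights and the current vertex. There are at most $|V|(W+1)^{|V|}$ of them, so the problem is in EXPTIME.

For the lower bounds, fix an EXPTIME-complete language $L$ which is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. One may take the disjoint union of a padded EXPTIME-complete language and a language given by the time hierarchy theorem \cite{HS}. Chandra, Kozen and Stockmeyer \cite{CKS} proved that deterministic time $2^{O(n)}$ equals alternating space $O(n)$. Hence $L$ is accepted by a one-tape alternating machine using $O(n)$ cells. An accepting computation tree need not repeat a configuration on a branch. By adding a binary clock of $O(n)$ bits which rejects on overflow, we may thus assume that every branch halts within $2^{O(n)}$ steps.

We turn this machine into a counter game by Minsky's simulation \cite{Min}. The two parts of the tape on either side of the head are stored in two counters, as numbers in a fixed base. Reading, writing and moving the head amount to multiplications and divisions with remainder by the base. They are done by unit operations with the help of a third counter. All values are at most $2^{O(n)}$. Each step of the machine thus takes $2^{O(n)}$ instructions, all of which are forced except for the choice of the transition.

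We record in the state which player is to move, and insert an idle instruction wherever this player has to change. In this way, the first player chooses the existential transitions and is to move in rejecting states. The second player chooses the universal transitions and is to move in accepting states. Halting states have no instruction. We obtain one counter game in which the position encoding a word $x$ of length $n$ is $\N$ if and only if $x\in L$. Its counters and the lengths of its plays are at most $2^{O(n)}$.

Now apply Lemma \ref{counter}, Lemma \ref{order} and Theorem \ref{referee} in turn. They give an almost undirected graph $G$ and a vertex $u$, neither of which depends on $x$. They also give, in polynomial time, weights $w_x$ such that $(G,w_x,u)$ is $\N$ if and only if $x\in L$. This proves EXPTIME-hardness. Moreover, these weights are at most $2^{\kappa n}$ for some constant $\kappa$ and all $n\geq1$. An algorithm running in time $O(W^{1/\kappa})$ would decide $L$ in time $O(2^n)$, so we may take $\varepsilon=1/\kappa$.
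\end{proof}

\begin{prob}
The graph of Theorem \ref{main} is large and contains large cliques. Does the theorem hold for some planar graph, or for some bipartite graph?
\end{prob}

\section*{Conclusion}

Both polynomial cases found by Duch\^ene and Renault are very close to the limit of tractability. On digraphs, one loop can be dispensed with, but not two unless $\mathrm{P}=\mathrm{PSPACE}$. On undirected graphs, orienting a single edge makes {\sc Vertexnim} and {\sc Vertex NimG} hard, whether one bounds the weights (Corollary \ref{bounded}) or fixes the graph (Theorem \ref{main}). On the graph of Theorem \ref{main}, listing all positions takes time $W^{O(1)}$, and only the constant in this exponent can be improved.

\end{document}
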